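\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\C}{\mathrm C}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}

\title{Universal almost optimal compression with decompression\\ in probabilistic polynomial time relative to an NP oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressor with target lengths turns an $n$-bit string $x$ and an integer $m\le n$ into an $m$-bit code. Bauwens and Zimand built one probabilistic polynomial-time compressor that competes with every decompressor~$\cD$: if $m$ exceeds the length of a $\cD$-program for $x$ by an overhead of $O(\log m\cdot\log\frac n\eps)$, then $x$ is recovered with probability $1-\eps$. Their recovery procedure uses polynomial space and exponential time, even for fast~$\cD$.

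We give a probabilistic polynomial-time compressor with overhead $O(\log n+\log m\cdot\log\frac m\eps)$ for which recovery takes probabilistic polynomial time with an oracle for NP relative to the graph of~$\cD$. The guarantee holds for every string, without shared randomness or help bits. If the graph of $\cD$ is in P and $\NP\subseteq\BPP$, no oracle is needed. If one-way functions exist, the oracle cannot be removed. The same compressor gives Slepian--Wolf coding for $\ell$ senders, with the same kind of decompressor and error $O(\ell2^\ell\eps)$.
\end{abstract}

\section{Introduction}

A lossless compression system has three costs: the length of the code, the time to produce it, and the time to recover the data. Bauwens and Zimand~\cite{BZ} showed that the first two can be small together. A single fast compressor, given a target length, nearly matches the code length of any other system. The work is moved to the decompressor.

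This paper determines how that work can be reduced to NP search. Suppose that $x$ has a short program for a fast decompressor. Finding the program is an NP search problem, and a compressor that does not know the decompressor cannot even state it. One may hope that the receiver can make up for this by solving problems of the same difficulty. The receiver in~\cite{BZ} does much more: it runs a polynomial-space recursion that is not known to become feasible even if $\mathrm P=\NP$. We construct a compressor for which NP search and coin tosses suffice, with no increase in the order of the overhead.

\subsection*{Single source compression}

We use the model of~\cite{BZ}. A \emph{decompressor} is any partial function $\cD$ on binary strings, and
\[
\C_\cD(x)=\min\{|p|:\cD(p)=x\}.
\]
Logarithms are binary and $n=|x|$. We assume $n,m\ge2$. All error parameters are negative integer powers of~$2$.

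\begin{definition}[\cite{BZ}]\label{def:opt}
A \emph{compressor} $\cC$ maps $\eps,m,x$ to a random $m$-bit string $\cC_{\eps,m}(x)$. It is \emph{$\Delta$-optimal} if each decompressor $\cD$ has a companion $\cD'$ such that $\Pr[\cD'(\cC_{\eps,m}(x))=x]\ge1-\eps$ whenever $m\ge\C_\cD(x)+\Delta$.
\end{definition}

The main theorem of~\cite{BZ} gives a polynomial-time $O(\log m\cdot\log\frac n\eps)$-optimal compressor. Its companion $\cD'$ runs in polynomial space with oracle~$\cD$. Write $\NP^\cD$ for NP relative to the graph $\{(p,x):\cD(p)=x\}$. Our main result is the following.

\begin{theorem}\label{th:main}
There are a compressor $\cC$, a probabilistic oracle algorithm $\cA$ and a constant $c$ with the following property. Let
\[
\Delta=c\left(\log n+\log m\cdot\log\tfrac m\eps\right).
\]
For every decompressor $\cD$ and all $\eps$, $x$ and $m\ge\C_\cD(x)+\Delta$,
\[
\Pr\bigl[\cA^{\NP^\cD}(\cC_{\eps,m}(x))=x\bigr]\ge1-\eps .
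\]
The probability is over the private coins of $\cC$ and $\cA$. Both run in time polynomial in $n+m$.
\end{theorem}

Only $m\le n$ is of interest, and there $\Delta=O(\log m\cdot\log\frac n\eps)$. Replacing $\cA$ by its majority answer at most doubles the error. So $\cC$, run with error $\eps/2$, is also $O(\Delta)$-optimal in the sense of Definition~\ref{def:opt}.

If $\cD$ runs in time polynomial in the lengths of its input and output, its graph is in P and the oracle is plain SAT. Simulating the oracle with small error gives the next statement.

\begin{corollary}\label{cor:bpp}
Assume $\NP\subseteq\BPP$. For every $\cD$ whose graph is in~$\mathrm P$, a probabilistic algorithm without oracle recovers $x$ from $\cC_{\eps,m}(x)$ in time polynomial in $n+m$, with probability at least $1-2\eps$, whenever $m\ge\C_\cD(x)+\Delta$.
\end{corollary}

The theorem comes from a statement about arbitrary sets given by circuits, Theorem~\ref{th:inv}. That statement also covers document exchange. Suppose the receiver holds $y$, and some program of length at most $m-\Delta$ transforms $y$ into $x$ in $T$ steps. Given $T$ and a SAT oracle, the receiver finds $x$ with probability $1-\eps$ in time polynomial in $n+m+|y|+T$. The sender needs neither $y$ nor~$T$.

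Standard arguments show that some oracle is needed.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If the functions of Theorem~\ref{th:inv} can be inverted in probabilistic polynomial time without an oracle, on sets given by ordinary circuits, then $\NP\subseteq\BPP$.
\item[(b)] If one-way functions exist, there is a polynomial-time $\cD$ for which no probabilistic polynomial-time compressor and decompressor achieve overhead $n/4$ with error $1/4$.
\end{enumerate}
\end{proposition}

\subsection*{Distributed compression}

Let $\ell$ senders hold strings $x_1,\dots,x_\ell$ and compress them separately. For a two-argument decompressor put $\C_\cD(w\mid z)=\min\{|p|:\cD(p,z)=w\}$. For $J\subseteq[\ell]$, let $\mathrm x_J$ be a standard encoding of $\{(j,x_j):j\in J\}$. As in~\cite{BZ}, numbers $k_1,\dots,k_\ell$ satisfy the \emph{$\cD$-Slepian--Wolf constraints} for $\mathrm x$ if
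\[
\C_\cD(\mathrm x_J\mid \mathrm x_{[\ell]\setminus J})<\sum_{j\in J}k_j\qquad\text{for all nonempty }J\subseteq[\ell].
\]

\begin{theorem}\label{th:sw}
Let $\cC$ be the compressor of Theorem~\ref{th:main}, and let $\Delta_j$ be its overhead for $\eps,m_j,x_j$. Suppose that the numbers $m_j-\Delta_j$ satisfy the $\cD$-Slepian--Wolf constraints for~$\mathrm x$. Then a fixed probabilistic algorithm with an $\NP^\cD$ oracle recovers $\mathrm x$ from the independent codes $\cC_{\eps,m_j}(x_j)$ with probability at least $1-18\ell2^\ell\eps$. It runs in time polynomial in $\sum_j(|x_j|+m_j)$.
\end{theorem}

The distributed decompressor of~\cite{BZ} takes exponential time, and space exponential in~$\ell$. Its error is only $8\ell\eps$, so Theorem~\ref{th:sw} is weaker in that respect. For $\ell=O(\log\min_jm_j)$, rescaling $\eps$ removes the factor $\ell2^\ell$ and changes the overhead by a constant factor.

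\subsection*{Related works and comparison with the present results}

With shared randomness, the sender can use a random linear hash and the receiver can search for a preimage with a SAT oracle. With private randomness, a lossless condenser and the same search recover most strings of a given small set. The difficulty is to recover every string. A receiver that accepts the first matching candidate needs codes of about twice the optimal length~\cite[Lemma~2.5]{BZ}.

Muchnik~\cite{Muc} showed that almost shortest conditional descriptions of $x$ can be computed from $x$ and a few help bits. Buhrman, Lee and van Melkebeek~\cite{BLM} showed that each $n$-bit member of a set $S$ has an Arthur--Merlin description of length $\log\#S+O(\log^3n)$, relative to an oracle for~$S$. Musatov, Romashchenko and Shen~\cite{MRS} obtained an Arthur--Merlin version of Muchnik's theorem. These are the closest results with fast decompression. Their descriptions use help bits that depend on the set or on the condition. A universal compressor has no such help and cannot test a guess for it.

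Zimand~\cite{Zim17} and Bauwens and Zimand~\cite{BZ} removed the help bits by randomizing the compressor, with slow decompression. To our knowledge, no universal compressor with polylogarithmic overhead was known whose decompressor lies in any fixed level of the polynomial hierarchy relative to~$\cD$.

We claim no record for the overhead taken alone. If slow decompression is accepted, the form of $\Delta$ in Theorem~\ref{th:main} can be reached with the condensers of~\cite{GUV}, and for moderate errors the extractors of~\cite{TU} extract more per seed. We also do not reach the overhead $O(\log\frac n\eps)$ that~\cite{BZ} attain with an exponential-space compressor. The improvement here is in the complexity of decompression.

Several ideas in the proof are borrowed. Invertible functions and the use of extractors of geometrically decreasing length are taken from~\cite{BZ}. The use of extractors to bound the number of strings with many collisions comes from~\cite{BFL,MRS}. Alternating prediction with error correction comes from~\cite{TZS,SU}, and reading a reconstruction argument as a lossless condenser comes from~\cite{TUZ}. Our predictor is the halving algorithm~\cite{Lit}. The random shifts act like random delays in scheduling~\cite{LMR}, and the probes resemble the conditioning step of~\cite{RT}. The new parts are the masked fingerprint of Lemma~\ref{lem:mask}, and the way it shares output bits with the extractors.

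\section{Single source compression with an NP oracle: Proof of Theorem~\ref{th:main}}

The receiver starts with at most $2^k$ suspects. In~\cite{BZ} it collects the suspects whose fingerprints collide too often and recurses on them. There can be about $k$ levels, each defined by counting in the previous one.

We avoid this recursion. The code consists of short extractor outputs. Either each output removes the expected share of the suspects, or $x$ belongs to an exceptional set whose logarithmic size is a small fraction of the remaining code length. In that case we can afford a second fingerprint that wastes a constant factor in length. There is no room to append it, so we add it modulo $2$ to the next extractor outputs. It must therefore remain invertible under a mask that depends on~$x$.

\subsection*{Invertible functions}

Fix any oracle set, and let circuits have gates for it. A \emph{description} of $S\subseteq\zo^n$ is a circuit $Q$ with $S=\{x:\exists v\ Q(x,v)=1\}$. From descriptions one computes, in polynomial time, descriptions of intersections, of images and preimages under circuits, and of sumsets $B\oplus B'$.

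A \emph{SAT-algorithm} is a probabilistic algorithm with an oracle for satisfiability of such circuits. On all inputs, its time is polynomial in the sizes of the descriptions, the lengths of the strings concerned, and $\log\frac1\eta$, where $\eta$ is the requested error. A family of functions is \emph{explicit} if it is computable within such a time bound, deterministically and without an oracle. None of our algorithms depends on the oracle set.

\begin{definition}
A family of seeded functions $F(x,\rho)$ is \emph{$(K,\eta)$-SAT-invertible} if some SAT-algorithm has the following property. For every description of a set $S$ with $\#S\le K$ and every $x\in S$, given the description, a uniform seed $\rho$ and $F(x,\rho)$, it outputs $x$ with probability at least $1-\eta$.
\end{definition}

The description and $x$ must be fixed before the seed is drawn. We check this each time the definition is used.

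\begin{theorem}\label{th:inv}
Let $n\ge2$, $k\ge0$ and $t=k+\lceil\log\frac n\eps\rceil$. There is an explicit $(2^k,\eps)$-SAT-invertible function on $\zo^n$ whose seed and output have total length
\[
k+O\!\left(\log n+\log t\cdot\log\tfrac t\eps\right).
\]
\end{theorem}

We also use \emph{checksums}. Regard $x\in\zo^n$ as a polynomial over $\mathbb F_2$, pick a random point in a binary field with $\Theta(n/\eta)$ elements, at least $n/\eta$ of them, and output the point and the value. This takes $O(\log\frac n\eta)$ bits. A fixed $x'\ne x$ matches with probability at most~$\eta$.

\begin{proof}[Proof of Theorem~\ref{th:main} (assuming Theorem~\ref{th:inv})]
Put $\Delta_0=\log n+\log m\cdot\log\frac m\eps$ and $k=m-\lceil c'\Delta_0\rceil$ for a large constant~$c'$. If $k<0$, output $0^m$. Otherwise $t\le m$. Output a self-delimiting header with $n$, $k$ and $\log\frac1\eps$, then the seed and the value from Theorem~\ref{th:inv}. Append an independent checksum of $x$ with error $\eps$, which is used only in Section~\ref{s:sw}. For large $c'$ this fits in $m$ bits, and we pad with zeros.

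Let $c=c'+3$. Since $\Delta_0\ge2+\log\frac1\eps$,
\begin{equation}\label{eq:k}
m-\Delta\le k-\log\tfrac1\eps-4 .
\end{equation}
Hence $x$ lies in $S=\{x'\in\zo^n:\C_\cD(x')<k\}$. This set has fewer than $2^k$ members. It has a polynomial-size description with gates for the graph of~$\cD$. The algorithm $\cA$ writes down this description and runs the inverse.
\end{proof}

The receiver needs three standard tools. For a relation $\cR$, let $\cR_u=\{v:(u,v)\in\cR\}$. A \emph{predictor} maps prefixes to bits. It makes a \emph{mistake} at a position of a string if its value on the preceding prefix differs from the bit at that position.

\begin{lemma}\label{lem:count}
SAT-algorithms can do the following, each with error at most $\eta$.
\begin{enumerate}
\item[(a)] Given a description of $S$, output a number between $\#S/1.1$ and $1.1\,\#S$.
\item[(b)] Given a description of a relation $\cR$ and a threshold $\theta=2^i$ with $i\in\mathbb Z$, output a description of a set $B$ such that
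\[
\{u:\#\cR_u\ge\theta\}\subseteq B\subseteq\{u:\#\cR_u\ge\theta/8\}.
\]
In particular, $\#B\le8\,\#\cR/\theta$.
\item[(c)] Given a description of $L$, evaluate a predictor that makes at most $2\log\#L$ mistakes on each string of~$L$. The predictor is determined by the description and one initial choice of coins.
\end{enumerate}
\end{lemma}

Part (a) is the approximate counting theorem of~\cite{Sto,JVV}, which holds relative to every oracle. Part (b) is the lower bound protocol of~\cite{GS}. Parts (b) and (c) are proved in Appendix~\ref{s:app}.

\subsection*{Fingerprints from shifted columns}

Both fingerprints of this subsection use the same layout. A \emph{column} has $3N$ cells, numbered from~$0$. A \emph{data column} holds $N$ input bits in cells $N,\dots,2N-1$ and zeros elsewhere. Column $i$ gets a shift $s_i\in\{0,\dots,N-1\}$. For $0\le p<2N$, \emph{row} $p$ consists of cell $p+s_i$ of each column~$i$. Every input bit lies in some row.

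The receiver predicts each column from the earlier cells of that column alone. So the positions of the mistakes do not depend on the shifts, and random shifts spread the mistakes over the rows. A little redundancy in each row then corrects them as they occur. We first use this to shorten very long inputs.

\begin{lemma}\label{lem:shrink}
There is a constant $n_0$ such that the following holds for $n\ge n_0$ and $k,\log\frac1\eta\le n^{1/16}$. There is an explicit $(2^k,\eta)$-SAT-invertible function from $n$ bits to at most $n^{4/5}$ bits, with seed length $O(\log\frac n\eta)$.
\end{lemma}

\begin{proof}
Let $N$ be a power of $2$ with $\sqrt n\le N<2\sqrt n$. Pad $x$ and write it in $N$ data columns. Put
\[
D=\lceil n^{1/4}\rceil,\qquad r=\left\lceil\frac{8\log(4N/\eta)}{\log n}\right\rceil .
\]
For large $n$ we have $r\le D/2$ and $4k\le n^{1/8}$. The shifts are the values of a random polynomial of degree less than $r$ over~$\mathbb F_N$. They are $r$-wise independent and cost $r\log N=O(\log\frac n\eta)$ bits. For each row, output its syndrome in a shortened binary BCH code that corrects $D$ errors. The output has at most $2N\cdot D\log(2N)\le n^{4/5}$ bits.

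To invert, let $L_i$ be the set of $i$-th columns of the members of~$S$. Apply Lemma~\ref{lem:count}(c) to each $L_i$, with total error~$\eta/2$. Fix successful coins. Each column of $x$ then has at most $2k$ mistakes, at positions that do not depend on the seed.

Let $X$ be the number of mistakes in a given row. Each column contributes one with probability at most $2k/N$. By $r$-wise independence,
\[
\Pr[X\ge D]\le\frac{\mathbb E\binom Xr}{\binom Dr}\le\frac{(2k)^r/r!}{(D/2)^r/r!}\le n^{-r/8}\le\frac\eta{4N}.
\]
So with probability at least $1-\eta/2$, all rows have fewer than $D$ mistakes.

Recover the rows in order. When row $p$ is reached, all cells of column $i$ before $p+s_i$ are known: those before $s_i$ are zero, and the others lie in earlier rows. Predict the row and correct it with its syndrome.
\end{proof}

The next lemma is the central step. It wastes only a constant factor, has a logarithmic seed, and tolerates a mask $e$ that is arbitrarily correlated with the input.

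\begin{lemma}[Masked fingerprint]\label{lem:mask}
For every integer $g\ge1$ there is $\delta_g\in(0,1]$ such that the following holds whenever $\delta_gM\ge\log\frac M\eta$. There is an explicit function $G_g(u,w)\in\zo^M$, with input $u\in\zo^{gM}$ and seed $w$ of length $O_g(\log\frac M\eta)$, such that
\[
(u,e)\longmapsto G_g(u,w)\oplus e
\]
is $(2^{\delta_gM},\eta)$-SAT-invertible on $\zo^{gM}\times\zo^M$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $h=24g+1$. Choose a constant $\tau\in(0,1)$ such that, for every $b$, at most $2^{b/2}$ vectors of length $hb$ have weight at most $2\tau b$. The entropy bound for Hamming balls provides one. Put $\gamma=2^{-1-2(h+1)/\tau}$, so that
\begin{equation}\label{eq:gamma}
2^{hb}(2\gamma)^{\tau b/2}=2^{-b}.
\end{equation}
Let $b=\lceil c_g\log\frac M\eta\rceil$ for a large constant~$c_g$. Let $N$ be the largest power of $4$ with $6bN\le M$, so that $M<24bN$. Let $\lambda=\lfloor\gamma N/5\rfloor$.

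The constant $\delta_g$ is chosen last. If it is small enough, the hypothesis on $M$ forces $N$ to be so large that
\[
\lambda\ge\gamma N/6\qquad\text{and}\qquad4\lambda+20\le\gamma N .
\]

\emph{The seed.} It has three independent parts, of total length $O_g(b+\log N)$.
\begin{itemize}
\item A random binary $b\times24gb$ Toeplitz matrix. It defines a systematic linear code with $24gb$ message bits and $b$ check bits.

A fixed nonzero word is a codeword with probability at most $2^{-b}$. So, except with probability $2^{-b/2}$, the code has distance greater than $2\tau b$.

\item Shifts $s_1,\dots,s_{hb}$. They form a random walk, with uniform start, on an explicit constant-degree graph on $N$ vertices whose nontrivial normalized eigenvalues are at most $\gamma$ in absolute value. A fixed power of the Margulis graph will do~\cite[Section~8]{HLW}.

Given $f$ distinct times and $f$ vertex sets of density at most $\gamma$, the walk is in each set at its time with probability at most $(2\gamma)^f$. Indeed, if $A$ is the transition matrix and $\Pi,\Pi'$ are the coordinate projections on two such sets, then $\|\Pi'A^i\Pi\|\le2\gamma$ for all $i\ge1$.

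\item Subsets $\sigma_1,\dots,\sigma_b$. We divide the $hb$ columns into $b$ fixed groups of size $h$, and $\sigma_j$ is a uniform subset of group~$j$.
\end{itemize}

\emph{The fingerprint.} Pad $u$ and write it in $24gb$ data columns. Add $b$ \emph{check columns}, filled so that every row is a codeword and all cells outside the rows are zero. Call the columns $W_1,\dots,W_{hb}$. The $j$-th \emph{probe} is $\bigoplus_{i\in\sigma_j}W_i$. The value $G_g(u,w)$ consists of the $b$ check columns and the $b$ probes. These are $6bN$ bits, and we pad them to length~$M$.

\medskip
\emph{Separating the input from the seed.} Fix a described set $S$ with $\#S\le2^{\delta_gM}$ and a pair $(u,e)\in S$. Let $z=G_g(u,w)\oplus e$.

For a data column put $V_i=W_i$ and $Z_i=0$. For a check column, let $V_i$ and $Z_i$ be the segments of $e$ and $z$ at the place of that column in the output. In both cases
\[
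W_i=V_i\oplus Z_i .
\]
The receiver knows $Z_i$, and $V_i$ is a function of $(u,e)$ alone. Let $e_j$ be the segment of $e$ that masks the $j$-th probe. For a subset $\sigma$ of group $j$ define
\[
P_{j,\sigma}(u,e)=e_j\oplus\bigoplus_{i\in\sigma}V_i .
\]
This function does not involve the seed. The receiver obtains $P_{j,\sigma_j}(u,e)$ by adding $\bigoplus_{i\in\sigma_j}Z_i$ to the masked probe.

Put $S_0=S$. Let $S_j$ consist of the members of $S_{j-1}$ on which $P_{j,\sigma_j}$ takes the observed value. The receiver has a description of each $S_j$, and $(u,e)\in S_j$. This description depends on the seed only through $\sigma_1,\dots,\sigma_j$.

\medskip
\emph{Few groups are informative.} Say that a \emph{drop} occurs at $j$ if $\#S_j<2^{-\lambda}\#S_{j-1}$. Call group $j$ \emph{informative} if some choice of $\sigma_j$ would cause a drop. This property is determined by $\sigma_1,\dots,\sigma_{j-1}$. Given these, an informative group causes a drop with probability at least~$2^{-h}$.

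Let $r=\lceil\tau b/(2h)\rceil$. Since $S_b$ is nonempty, the number of drops is at most
\[
\frac{\delta_gM}\lambda\le\frac{144\,\delta_gb}\gamma\le2^{-h-1}r
\]
for small~$\delta_g$. Apply the Chernoff bound to the first $r$ informative groups. The probability that there are $r$ such groups, and that they cause this few drops, is at most $\exp(-2^{-h}r/8)$. Outside this event, the informative groups contain at most $h(r-1)<\tau b/2$ columns.

\medskip
\emph{The other columns are predictable.} The receiver does the following for every group~$j$. By Lemma~\ref{lem:count}(a) it finds a power of two $\theta$ with
\[
2^{-\lambda-2}\#S_{j-1}\le\theta\le2^{-\lambda}\#S_{j-1}.
\]
For each $\sigma$, it applies Lemma~\ref{lem:count}(b) to the relation $\{(P_{j,\sigma}(\alpha),\alpha):\alpha\in S_{j-1}\}$. This gives a set $B_{j,\sigma}$ of size at most $2^{\lambda+5}$ that contains every value taken at least $\theta$ times. For each column $i$ of the group, it builds a predictor for
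\[
L_i=B_{j,\{i\}}\oplus B_{j,\emptyset},\qquad\#L_i\le2^{2\lambda+10}.
\]
We allow total error $\eta/2$ for all these calls.

Suppose group $j$ is not informative. Then $P_{j,\sigma}(u,e)\in B_{j,\sigma}$ for every~$\sigma$. Hence
\[
V_i=P_{j,\{i\}}(u,e)\oplus P_{j,\emptyset}(u,e)\in L_i ,
\]
and the predictor makes at most $4\lambda+20\le\gamma N$ mistakes on~$V_i$.

\medskip
\emph{Recovering the rows.} Fix the subsets $\sigma_j$ and the receiver's coins so that the last two steps succeed. This fixes the informative groups, the predictors and the positions of their mistakes on the~$V_i$. The shifts and the code are still random.

Consider one row and a column of a group that is not informative. At most $\gamma N$ shifts put a mistake of this column in this row. By~\eqref{eq:gamma} and a union bound over sets of columns, the row has $\tau b/2$ or more such mistakes with probability at most~$2^{-b}$. So, except with probability $2N2^{-b}$, every row has at most $\tau b$ mistakes, including those in informative groups.

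The receiver handles the rows in order. The cells of $V_i$ before position $s_i$ are known, because $W_i$ is zero there. For row $p$, it predicts cell $p+s_i$ of each $V_i$ and adds the same cell of~$Z_i$. The result is within distance $\tau b$ of row $p$ of~$W$. The SAT oracle finds the unique codeword within that distance. Adding the cells of $Z$ again gives the true cells of $V$, which are used for the next row. At the end the receiver knows $u$, and so also $e=z\oplus G_g(u,w)$.

The total error is at most
\[
2^{-b/2}+\exp(-2^{-h}r/8)+2N2^{-b}+\eta/2 ,
\]
which is at most $\eta$ for large~$c_g$.
\end{proof}

\subsection*{Fingerprints from extractors}

\begin{theorem}[{\cite[Theorem~1.5]{GUV}}]\label{th:guv}
For all $n,a,\eta$ there is an explicit $E\colon\zo^n\times\zo^d\to\zo^a$, with $d=O(\log\frac n\eta)$, that has the following property. If $x$ is uniform on a set of at least $2^{2a}$ strings and $y$ is an independent uniform seed, then $E(x,y)$ is within statistical distance $\eta$ of uniform.
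\end{theorem}

The property is vacuous if $2a>n$. By ignoring seed bits, we may use the same $d$ for all~$a$.

Let $q\ge1$ and $\kappa$ be integers, and put $a=q+d+3+\log\frac1\eta$. Let $\mu\colon\zo^n\to\zo^a$ be given by a circuit, and let
\[
f(x,y)=E(x,y)\oplus\mu(x).
\]
Call $x$ \emph{crowded} for $(S,\kappa,q,\mu)$ if, for at least a $32\eta$ fraction of the seeds $y$,
\[
\#\{x'\in S:f(x',y)=f(x,y)\}>2^{\kappa-q}.
\]

\begin{lemma}\label{lem:crowded}
Suppose $\#S\le2^\kappa$. Given a description of $S$ and $\kappa,q,\mu$, a SAT-algorithm outputs, with error at most $\eta$, a description of a set $H$ that contains all crowded strings and satisfies $\#H\le2^{3a}$.
\end{lemma}

\begin{proof}
The relation $\{((y,z),x'):x'\in S,\ f(x',y)=z\}$ has at most $2^{\kappa+d}$ members. Apply Lemma~\ref{lem:count}(b) with threshold $2^{\kappa-q}$. Let $T$ be the set of second coordinates of the resulting pairs $(y,z)$. Then $\#T\le2^{q+d+3}=\eta2^a$.

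Apply the same lemma to $\{(x,y):f(x,y)\in T\}$ with threshold $32\eta2^d$, and call the result~$H$. Both calls are made with error $\eta/2$. Every crowded string is in $H$, and every $x\in H$ satisfies $\Pr_y[f(x,y)\in T]\ge4\eta$.

Suppose $\#H>2^{3a}$. Then $\mu$ has a constant value $v$ on at least $2^{2a}$ members of~$H$. On a uniform such member, the output of $E$ lies in $T\oplus v$ with probability at least $4\eta$. Theorem~\ref{th:guv} bounds this probability by $2\eta$, a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:inv}}

It suffices to reach error $O(\eps)$ and then rescale $\eps$ by a constant. Put $\Lambda=\log\frac1\eps+\lceil\log t\rceil$ and $\eta=2^{-\Lambda}$. Thus $\eta\le\eps/t$ and $\Lambda\le2t$. All components use error $\eta$ and independent seeds.

\medskip\noindent
\emph{Shortening the input.} Apply Lemma~\ref{lem:shrink} as long as the current length is at least $\max\{n_0,(2t)^{16}\}$. The logarithm of the length falls geometrically. So there are $O(\log t)$ applications, since $\log n\le t$, and their seeds have total length $O(\log n+\Lambda\log t)$.

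At each application, the current image of $S$ has at most $2^k$ members. Its description depends only on earlier seeds. The applications can therefore be inverted in reverse order, with total error $O(\eta\log t)$. From now on we assume $\log n=O(\log t)$. In particular, the extractor seed length is $d=O(\Lambda)$.

\medskip\noindent
\emph{Parameters.} With the constants of Lemma~\ref{lem:mask}, let
\[
\delta=\delta_2,\qquad g=\lceil8/\delta\rceil,\qquad R=\lceil12/\delta_g\rceil .
\]
Let $c_1$ be a large constant. By increasing $k$ by $O(\Lambda)$, we may assume $k\ge2c_1\Lambda$. Put $k_j=k/2^j$ for all integers $j$. Let $J\ge1$ be the largest index with $k_J\ge c_1\Lambda$. Then $J=O(\log t)$ and $k_J=O(\Lambda)$. For $1\le j\le J$ set
\[
q_j=\lceil k_j/R\rceil,\qquad a_j=q_j+d+3+\Lambda,\qquad M_j=Ra_j .
\]
For large $c_1$,
\begin{equation}\label{eq:M}
k_j\le M_j\le k_j+R(d+4+\Lambda)\le2k_j .
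\end{equation}
Also for large $c_1$, every $M\ge c_1\Lambda$ meets the hypothesis of Lemma~\ref{lem:mask}, for both $G_2$ and~$G_g$.

\medskip\noindent
\emph{A chain of short images.} Let $L_0$ be the power of $2$ with $2k/\delta\le L_0<4k/\delta$, and put $L_j=L_0/2^j$. Let $I\ge0$ be least with $L_{-I}\ge n$, so $I=O(\log t)$. Let $u_{-I}(x)$ be $x$ padded to length $L_{-I}$, and define
\[
u_j(x)=G_2(u_{j-1}(x),v_j)\in\zo^{L_j}\qquad(-I<j\le J).
\]
Only the last of these strings is sent.

\medskip\noindent
\emph{The output.} Let $E_j$ be the extractor with output length~$a_j$. For $1\le j\le J$, define
\begin{align*}
e_j(x)&=\bigl(E_j(x,y_{j,1}),\dots,E_j(x,y_{j,R})\bigr),\\
z_j(x)&=e_j(x)\oplus G_g(u_{j-1}(x),w_j)\in\zo^{M_j}.
\end{align*}
Here $u_{j-1}$ is padded to length $gM_j$, which is possible because $L_{j-1}<8k_j/\delta\le gM_j$.

The output consists of $z_1,\dots,z_J$, the string $u_J$, and a checksum of $x$ with error~$\eta$. By~\eqref{eq:M}, the $z_j$ have total length at most $k+O(J\Lambda)$. The string $u_J$, the checksum, and each of the $O(\log t)$ seeds have $O(\Lambda)$ bits. This gives the length claimed in the theorem.

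\medskip\noindent
\emph{Narrowing the suspects.} Fix $x\in S$. Cut each $z_j$ into $R$ pieces of length $a_j$, and order the pieces $(j,i)$ lexicographically. Let $S_{j,i}$ be the set of members of $S$ that agree with $x$ on all pieces before $(j,i)$. The receiver can describe all these sets. Put
\[
\kappa_{j,i}=k-R(q_1+\dots+q_{j-1})-(i-1)q_j .
\]
Note that $\kappa_{j,1}\le k-(k_1+\dots+k_{j-1})=k_{j-1}$.

Piece $(j,i)$ has the form $E_j(x,y_{j,i})\oplus\mu_{j,i}(x)$. Neither $\mu_{j,i}$ nor $S_{j,i}$ depends on~$y_{j,i}$. Say that $x$ is crowded at this piece if it is crowded for $(S_{j,i},\kappa_{j,i},q_j,\mu_{j,i})$. The probability that $x$ is not crowded there, and yet the next set has more than $2^{\kappa_{j,i}-q_j}$ members, is at most~$32\eta$.

Let $(j^*,i^*)$ be the first piece in $z_1,\dots,z_{J-1}$ at which $x$ is crowded. If there is none, let it be $(J,1)$. Except with probability $32RJ\eta$,
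\begin{equation}\label{eq:sizes}
\#S_{j,i}\le2^{\kappa_{j,i}}\qquad\text{for all }(j,i)\le(j^*,i^*).
\end{equation}
We first describe the inverse as if it knew $(j^*,i^*)$.

\medskip\noindent
\emph{Entering the chain.} If $j^*=J$, then $u_{j^*}(x)$ is part of the output. Otherwise write $j=j^*$ and apply Lemma~\ref{lem:crowded} at piece $(j,i^*)$. It gives a set $H\ni x$. By~\eqref{eq:M},
\[
\log\#H\le3a_j\le\frac{6k_j}R=\frac{12k_{j+1}}R\le\delta_gM_{j+1}.
\]
Consider the set of pairs
\[
\{(u_j(x'),e_{j+1}(x')):x'\in H\}.
\]
Neither its description nor the pair belonging to $x$ depends on~$w_{j+1}$. So Lemma~\ref{lem:mask} recovers $u_j(x)$ from $z_{j+1}(x)$.

\medskip\noindent
\emph{Climbing the chain.} For $p=j^*,j^*-1,\dots,-I+1$, recover $u_{p-1}(x)$ from $u_p(x)$ by Lemma~\ref{lem:mask}, with the suspects
\[
\{(u_{p-1}(x'),0):x'\in S_{p,1}\}.
\]
For $p\le0$, take $S_{p,1}=S$. By~\eqref{eq:sizes}, there are at most $2^{k_{p-1}}\le2^{\delta L_p}$ suspects. The strings $z_1,\dots,z_{p-1}$ use the chain only up to $u_{p-2}$. Hence the description of the suspects does not depend on~$v_p$, and neither does $u_{p-1}(x)$. The last step yields~$x$.

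\medskip\noindent
\emph{The inverse.} The receiver runs this procedure for each of the at most $RJ$ possible values of $(j^*,i^*)$. It outputs the first result that matches the checksum.

To bound the error, fix a guess and a call to Lemma~\ref{lem:mask} or~\ref{lem:crowded} under that guess. Consider the call on the true values computed from~$x$. Its description and its promise do not depend on its own seed and coins. So the event that the promise holds and the call fails has probability at most~$\eta$. There are $O(\log^2t)$ such events. If none occurs and~\eqref{eq:sizes} holds, the right guess returns~$x$. The results do not depend on the checksum, so a wrong one matches it with probability at most $RJ\eta$. The total error is $O(\eta\log^2t)=O(\eps)$.

Finally, each $S_{j,i}$ is $S$ intersected with a polynomial-time condition. Every description used by the receiver arises from one of these sets by at most three nested uses of Lemma~\ref{lem:count}(b), two in Lemma~\ref{lem:crowded} and one in Lemma~\ref{lem:mask}. All descriptions therefore have polynomial size, and the inverse is a SAT-algorithm. \qed

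\section{Distributed compression with an NP oracle: Proof of Theorem~\ref{th:sw}}\label{s:sw}

We show that each sender's code either reveals that sender's string or removes its full share of the suspected tuples.

\begin{lemma}\label{lem:gain}
Let $F$ be explicit and $(2^k,\eps)$-SAT-invertible, and put $k'=k-\log\frac1\eps-4$. Let $S$ be a described set of at most $2^\kappa$ tuples, with $\kappa$ an integer. Fix $\mathrm x\in S$ and a coordinate~$j$. From the description, $\kappa$, $j$, a uniform seed $\rho$ and $F(x_j,\rho)$, a SAT-algorithm computes a string such that, with probability at least $1-17\eps$, either this string is $x_j$ or
\[
\#\{\mathrm x'\in S:F(x'_j,\rho)=F(x_j,\rho)\}<2^{\kappa-k'}.
\]
\end{lemma}

\begin{proof}
Let $r$ be the seed length. Apply Lemma~\ref{lem:count}(b), with threshold $2^{\kappa-k'}$, to
\[
\{((\rho,z),\mathrm x'):\mathrm x'\in S,\ F(x'_j,\rho)=z\}.
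\]
This gives a set $T$ of pairs with $\#T\le2^{r+k'+3}=\eps2^{k+r-1}$. Apply it again, with threshold $16\eps2^r$, to $\{(x,\rho):(\rho,F(x,\rho))\in T\}$, and call the result~$H$. Allow total error $\eps$, and fix successful coins. Neither set depends on the actual seed. The algorithm runs the inverse of $F$ with suspects~$H$.

We claim that $\#H<2^k$. Otherwise choose $X\subseteq H$ of size $2^k$, with any description, and a uniform $x\in X$. The pair $(\rho,F(x,\rho))$ lies in $T$ with probability at least~$2\eps$. So with probability at least $\eps$, it lies in $T$ and the inverse for $X$ returns~$x$. But for fixed coins, the inverse maps each member of $T$ to at most one string. The probability is thus at most $\#T/2^{k+r}<\eps$, a contradiction.

If $x_j\in H$, the inverse returns $x_j$ with probability at least $1-\eps$. If $x_j\notin H$, then $(\rho,F(x_j,\rho))\notin T$ with probability at least $1-16\eps$. In that case the displayed inequality holds.
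\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sw}]
Let $k_j$ be the parameter used by sender $j$, and put $k'_j=k_j-\log\frac1\eps-4$. By~\eqref{eq:k}, the $k'_j$ satisfy the Slepian--Wolf constraints. In particular they are positive, and the receiver reads $k_j$ and $|x_j|$ from the headers.

The receiver works in rounds. Let $J$ be the set of senders whose strings are still unknown, and put $\kappa=\sum_{j\in J}k'_j$. Let $S$ consist of the tuples $\mathrm x'_J$ of the right lengths with
\[
\C_\cD(\mathrm x'_J\mid\mathrm x_{[\ell]\setminus J})<\kappa .
\]
This set has a polynomial-size description, has at most $2^\kappa$ members, and contains~$\mathrm x_J$.

Go through the senders $j\in J$ in order, applying Lemma~\ref{lem:gain}. If the resulting string matches the checksum of sender $j$, accept it and end the round. Otherwise keep in $S$ only the tuples that agree with the value $F(x_j,\rho_j)$, subtract $k'_j$ from $\kappa$, and continue.

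Fix $J$, and run this round with the true $\mathrm x_{[\ell]\setminus J}$. When sender $j$ is reached, the current description depends only on the seeds of earlier senders. So, except with probability $18\ell\eps$, the lemma succeeds whenever its hypothesis holds, and no wrong string matches a checksum. In that case the round accepts a correct string. If it did not, every step would satisfy the inequality of the lemma. The final set would then have fewer than $2^0$ members, although it contains~$\mathrm x_J$.

A union bound over all $J$ gives error at most $18\ell2^\ell\eps$. There are $\ell$ rounds of at most $\ell$ steps. Each step adds one polynomial-time condition to $S$, so the total time is polynomial.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take $k=0$ and $\eps=1/4$ in Theorem~\ref{th:inv}. The seed and the output then have $O(\log n)$ bits in total. A circuit with exactly one satisfying assignment describes a set of size~$1$. Run the inverse on all polynomially many pairs of seed and output. For some pair, it returns the assignment with probability at least~$3/4$. By the theorem of Valiant and Vazirani~\cite{VV}, finding unique satisfying assignments in probabilistic polynomial time implies $\NP\subseteq\BPP$.

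(b) This argument is known; see~\cite{TVZ,Zim24}. One-way functions give a polynomial-time pseudorandom generator from $s$ bits to $n=8s$ bits~\cite{HILL}. Let $\cD$ be this generator, and suppose a compressor and decompressor as in the statement exist. Test an $n$-bit string by compressing it to $n/2$ bits, decompressing within the polynomial time bound, and comparing. Every output of $\cD$ passes with probability at least~$3/4$. A uniform string passes with probability at most $2^{-n/2}$. This contradicts pseudorandomness.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:count}, parts (b) and (c)}\label{s:app}

(b) If $\theta\le8$, take $B=\{u:\cR_u\ne\emptyset\}$. Otherwise hash the second coordinate, pairwise independently and uniformly, to $\theta/2$ values. Let $X$ be the number of members of $\cR_u$ that are hashed to zero. Its mean is $\nu=2\#\cR_u/\theta$.

If $\#\cR_u\ge\theta$, then
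\[
\Pr[X>0]\ge\frac{\nu^2}{\mathbb EX^2}\ge\frac\nu{1+\nu}\ge\frac23 .
\]
If $\#\cR_u<\theta/8$, then $\Pr[X>0]\le\nu<1/4$.

Draw $O(|u|+\log\frac1\eta)$ independent hash functions. Let $B$ consist of those $u$ for which at least half of them have a zero in~$\cR_u$. A description of $B$ guesses these zeros together with their witnesses. The Chernoff bound and a union bound over all $u$ give both inclusions.

\medskip\noindent
(c) Let the strings of $L$ have length~$N$. On a prefix $w$, use (a) to estimate how many members of $L$ extend $w0$ and how many extend~$w1$. Predict the bit with the larger estimate. Use error $\eta2^{-N-1}$ and the same coins for every estimate. With probability at least $1-\eta$, all estimates are accurate.

At a mistake, the true bit has at most $1.21$ times as many extensions as the predicted bit. So the number of members of $L$ that extend the true prefix is multiplied by at most $1.21/2.21<2^{-1/2}$. Along a string of $L$, this number starts at $\#L$, never increases, and ends at~$1$. Hence there are at most $2\log\#L$ mistakes. \qed

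\end{document}
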